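\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{{\bm K}}
\newcommand{\n}{{\bm n}}
\newcommand{\bt}{{\bm\tau}}
\newcommand{\Pp}{\mathcal P}
\newcommand{\Av}{\mathcal A}
\newcommand{\hE}{{\widehat E}}
\newcommand{\mon}{\mathsf m}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Nonsymmetric interior penalty methods of degree at least two on simplices: stability and preconditioning uniform in the penalty, the degree, and the contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the weighted nonsymmetric interior penalty (NIPG) discretization of diffusion problems with elementwise constant tensors on conforming simplicial meshes. For polynomial degrees $k\ge2$ we give an explicit norm in which the scheme is bounded and inf-sup stable, uniformly in the mesh size, the degree, the coefficient jumps, and the penalty parameter $\sigma\ge0$. The constants depend only on the dimension, the volume ratio of adjacent elements, and the anisotropy within an element. The dependence on the anisotropy is sharp in two dimensions. The case $\sigma=0$ is the $hp$ method of Oden, Babu\v ska, and Baumann. For homogeneous boundary data, bounded anisotropy, and shape-regular meshes in two and three dimensions, we deduce that this method converges at the optimal rate in both $h$ and $k$. We also show that a nonoverlapping spectral additive Schwarz preconditioner built from the norm gives iteration bounds for weighted GMRES with the same uniformity as the stability estimate.
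\end{abstract}

\section{Introduction}
Interior penalty discontinuous Galerkin (DG) discretizations of elliptic problems contain a penalty parameter $\sigma$, which affects both the accuracy of the approximation and the cost of computing it. The symmetric and incomplete schemes are coercive when $\sigma$ exceeds a threshold. The nonsymmetric scheme (NIPG) is coercive for every $\sigma>0$, and is therefore often regarded as free of parameters. However, coercivity gives less and less control of the jumps as $\sigma\to0$, and the error estimates and solver bounds based on it degenerate.

The limit $\sigma=0$ is the method of Oden, Babu\v ska, and Baumann (OBB), proposed in 1998 as an $hp$ method \cite{OBB}. It was analyzed in one dimension in \cite{BBO}. For degrees $k\ge2$, Rivi\`ere, Wheeler, and Girault \cite{RWG} proved energy estimates in two and three dimensions which are optimal in $h$ but lose powers of $k$. Larson and Niklasson \cite{LN} proved an inf-sup condition on triangles for each fixed $k\ge2$. Linear elements can be stabilized by adding bubbles \cite{ABM}. To our knowledge, in more than one dimension neither stability uniform in $k$ nor the optimal rate in $k$ has been established for the OBB method, even for the Laplacian.

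Much more is known when the penalty stays away from zero. Optimal $hp$ estimates are proved in \cite{SW}, and weighted averages give robustness for heterogeneous and anisotropic tensors \cite{ESZ}. Recent results include stability uniform in the degree and the tensor \cite{Fontaine}, and preconditioning uniform in the degree \cite{LZ}. All of these rely on a positive penalty.

Solvers for NIPG are commonly built from the symmetric part of the matrix; see, for instance, \cite{AZ}. Fabien, Liu, and Sarkis \cite{FLS} do this with the nonoverlapping spectral additive Schwarz (NOSAS) method of \cite{YDS}. Their theory concerns the symmetric scheme. For NIPG they observe iteration counts that are insensitive to the coefficient jumps and vary little for $2^{-2}\le\sigma\le2^7$. This suggests asking whether the scheme and its solver can be made independent of $\sigma$ altogether. The symmetric part alone cannot serve at $\sigma=0$, where it annihilates all piecewise constants. One first has to find a symmetric form to which NIPG is uniformly equivalent.

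In this paper we find such a form for $k\ge2$ on simplicial meshes in $\mathbb R^d$. The penalty of \cite{FLS} weights every polynomial mode of a jump by $k(k+d-1)$. We give the mode of degree $l$ the \emph{discounted} weight
\[
k(k+d-1)-l(l+d-1)
\]
and add the resulting term to the symmetric part. The discretization itself is unchanged. Let $\vartheta$ be the largest volume ratio of adjacent elements, and let $\Lambda$ measure the anisotropy of the elementwise constant tensor relative to the element shape. We prove the following.
\begin{itemize}
\item In the resulting norm, the NIPG form has continuity constant at most $3$ and inf-sup constant at least $\beta=c_d\min\{1,\sigma+(\vartheta^2\Lambda)^{-1}\}$, for all $k\ge2$ and $\sigma\ge0$ (Theorem~\ref{thm:main}).
\item For $d=2,3$ and homogeneous boundary data, the error is at most $C\beta^{-1}$ times the sum of the errors of the conforming and mixed finite element methods and a data oscillation term. On shape-regular meshes with bounded $\Lambda$, it is $O((h/k)^{s-1})$ for piecewise $H^s$ solutions and integers $2\le s\le k+1$ (Theorem~\ref{thm:error}).
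\item With NOSAS built from this norm with threshold $\eta$, weighted GMRES halves the residual every $O((\beta\eta)^{-1})$ steps (Theorem~\ref{thm:gmres}).
\end{itemize}

The main step is Lemma~\ref{lem:flux}. It writes the facet trace of a polynomial as the normal derivative of an element bubble plus a remainder that is controlled against gradients, with constants independent of the degree. Its proof uses averaging operators of the kind introduced for polynomial liftings by Babu\v ska and Suri \cite{BS}, the division by barycentric coordinates of Mu\~noz-Sola \cite{MS}, and a degree-preserving splitting in the spirit of the bubble transform of Falk and Winther \cite{FW}. Up to weights, the discounted penalty is the lifting seminorm of the Bassi--Rebay scheme \cite{BMMPR}, which Sch\"oberl and Lehrenfeld \cite{SL} used for high-order preconditioning on simplices. What is new is that NIPG controls this seminorm uniformly without containing it.

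Section~\ref{sec:prelim} introduces the scheme and the norm, and Section~\ref{sec:matrix} describes the preconditioner. The theorems are proved in Section~\ref{sec:theory}. Section~\ref{sec:examples} shows that the dependence on $\Lambda$, the discount, and the restriction $k\ge2$ are all needed. Section~\ref{sec:concl} concludes.

\section{Preliminaries and notations}\label{sec:prelim}
Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected Lipschitz polytope with a conforming simplicial mesh $\mathcal T_h$. Its boundary is split into unions of facets $\partial\Omega_D\neq\emptyset$ and $\partial\Omega_N$. On each element $E$ the tensor $\K$ is a constant symmetric positive definite matrix $\K_E$. No relation between the matrices on different elements is assumed. Given $f\in L^2(\Omega)$, we consider
\begin{equation}\label{eq:model}
-\nabla\cdot(\K\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega_D,\qquad \K\nabla u\cdot\n=0\ \text{ on }\partial\Omega_N .
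\end{equation}
The weak solution lies in the space $H^1_D$ of $H^1(\Omega)$ functions that vanish on $\partial\Omega_D$. We write $\|\cdot\|_X$ for the $L^2(X)$ norm, $h_E$ for the diameter of $E$, and $\mathcal E_h$ for the set of interior and Dirichlet facets. Gradients are taken elementwise. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $d$.

\subsection{The DG scheme}
We use the weights and the penalty of \cite{FLS}. Let $V_h$ be the space of functions that belong to $\Pp_k(E)$ on each element. For a facet $e$ of $E$ with unit normal $\n$, put
\[
\delta_{E,e}=\n^T\K_E\n,\qquad t_{E,e}=\delta_{E,e}\,|e|/|E|.
\]
On an interior facet $e=E\cap E'$, with $\delta=\delta_{E,e}$ and $\delta'=\delta_{E',e}$, define
\[
\omega_{E,e}=\frac{\delta'}{\delta+\delta'},\qquad
\varkappa_e=\frac{2\delta\delta'}{\delta+\delta'}\,\frac{|e|}{\min\{|E|,|E'|\}} .
\]
On a Dirichlet facet, $\omega_{E,e}=1$ and $\varkappa_e=t_{E,e}$.

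The \emph{owner} $E_e$ of $e\in\mathcal E_h$ is an adjacent element with the smallest $\delta_{E,e}$. We abbreviate $\omega_e=\omega_{E_e,e}$ and $t_e=t_{E_e,e}$, so that $\omega_e\ge1/2$. The normal $\n_e$ points out of the owner. The jump $[v]$ is the trace from the owner minus the trace from the other element, if there is one. The average of a vector field is $\{\bt\cdot\n_e\}=\sum_{E\supset e}\omega_{E,e}\,\bt|_E\cdot\n_e$.

Set $\mu_l=l(l+d-1)$ and
\[
b(v,w)=\sum_{e\in\mathcal E_h}\int_e\{\K\nabla v\cdot\n_e\}[w],\qquad
J(v,w)=\mu_k\sum_{e\in\mathcal E_h}\varkappa_e\int_e[v][w].
\]
For $\sigma\ge0$ the NIPG form is
\begin{equation}\label{eq:form}
a(v,w)=(\K\nabla v,\nabla w)_\Omega-b(v,w)+b(w,v)+\sigma J(v,w),
\end{equation}
and the discrete solution $u_h\in V_h$ satisfies $a(u_h,w)=(f,w)_\Omega$ for all $w\in V_h$. We write $|v|_{\K,E}=\|\K^{1/2}\nabla v\|_E$, $|v|_\K=\|\K^{1/2}\nabla v\|_\Omega$, and $J(v)=J(v,v)$. Then $a(v,v)=|v|_\K^2+\sigma J(v)$.

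\subsection{Mesh and coefficient parameters}
Let $\vartheta\ge1$ bound the ratio $|E|/|E'|$ for all elements sharing a facet. On an interior facet, $\sum_{E\supset e}\omega_{E,e}^2\delta_{E,e}=\delta\delta'/(\delta+\delta')\le\min\{\delta,\delta'\}$. Hence, for all $e\in\mathcal E_h$,
\begin{equation}\label{eq:weights}
\sum_{E\supset e}\omega_{E,e}^2\,t_{E,e}\le\varkappa_e\le2\vartheta\min_{E\supset e}t_{E,e}.
\end{equation}

Let $\hE$ be the regular simplex with unit heights, and let $B_E$ be the Jacobian matrix of an affine bijection $\hE\to E$. With $\widehat v$ the pullback of $v|_E$, define
\[
\Lambda=\max_{E\in\mathcal T_h}\operatorname{cond}_2\big(B_E^{-1}\K_EB_E^{-T}\big),\qquad
D_E(v)=|\hE|^{-1/2}\|\nabla\widehat v\|_{\hE}.
\]
Since $\hE$ is regular, neither quantity depends on the choice of bijection. Multiplying each $\K_E$ by its own positive constant leaves $\Lambda$ unchanged. On a shape-regular mesh, $\vartheta$ is bounded and $\Lambda$ is comparable to $\max_E\operatorname{cond}_2\K_E$. In particular, both are then bounded for all scalar coefficients.

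The barycentric coordinate $\lambda$ of $E$ that vanishes on $e$ has gradient $-|e|\n/(d|E|)$, where $\n$ is the outward normal. Therefore
\begin{equation}\label{eq:bary}
\K_E\nabla\lambda\cdot\n=-t_{E,e}/d,\qquad |E|\,\K_E\nabla\lambda\cdot\nabla\lambda=t_{E,e}|e|/d^2 .
\end{equation}
As $|\nabla\widehat\lambda|=1$, the number $\K_E\nabla\lambda\cdot\nabla\lambda$ is a Rayleigh quotient of $B_E^{-1}\K_EB_E^{-T}$. For any facets $e,e'$ of $E$, it follows that
\begin{equation}\label{eq:metric}
\Lambda^{-1}t_{E,e}|e|\,D_E(v)^2\le d^2|v|_{\K,E}^2\le\Lambda\,t_{E,e}|e|\,D_E(v)^2,
\qquad t_{E,e'}|e'|\le\Lambda\,t_{E,e}|e| .
\end{equation}
Together with \eqref{eq:weights}, this gives
\begin{equation}\label{eq:Dbound}
\varkappa_e|e|\,D_E(v)^2\le2d^2\vartheta\Lambda\,|v|_{\K,E}^2\qquad(e\in\mathcal E_h,\ E\supset e).
\end{equation}

\subsection{The discounted penalty}
On a facet $e$, let $\pi_l$ be the $L^2(e)$-orthogonal projection onto the orthogonal complement of $\Pp_{l-1}(e)$ in $\Pp_l(e)$, with $\Pp_{-1}=\{0\}$. Define
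\[
\langle g\rangle_e^2=\sum_{l=0}^{k-1}(\mu_k-\mu_l)\|\pi_lg\|_e^2,\qquad
J_\star(v)=\sum_{e\in\mathcal E_h}\varkappa_e\langle[v]\rangle_e^2 .
\]
Clearly $J_\star\le J$. On $V_h+H^1_D$ we set
\begin{equation}\label{eq:norm}
\tn{v}^2=|v|_\K^2+\sigma J(v)+J_\star(v).
\end{equation}
This is a norm for every $\sigma\ge0$. Indeed, if $\tn v=0$, then $v$ is piecewise constant and its jumps have zero mean on all of $\mathcal E_h$, so $v=0$.

\section{Matrix formulation of the preconditioner}\label{sec:matrix}
Fix a Lagrange basis on each element. Let ${\bf A}\vec u=\vec f$ be the discrete problem, and let $\bf N$ be the Gram matrix of \eqref{eq:norm}. Thus $\bf N$ is $({\bf A}+{\bf A}^T)/2$ plus the matrix of $J_\star$, which couples only unknowns on a common facet. We apply the construction of \cite{FLS,YDS} to $\bf N$.

Partition the mesh into subdomains $\Omega_1,\dots,\Omega_N$. An unknown is an \emph{interface} unknown if its node lies on a facet of its element that separates two subdomains. All other unknowns are \emph{interior}. Assign each term of \eqref{eq:norm} to the subdomain that contains it, and split the terms on separating facets equally between the two sides. Then $\bf N$ is assembled from local matrices
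\[
{\bf N}^{(i)}=\begin{bmatrix}{\bf N}^{(i)}_{\Gamma\Gamma}&{\bf N}^{(i)}_{\Gamma I}\\ {\bf N}^{(i)}_{I\Gamma}&{\bf N}^{(i)}_{II}\end{bmatrix},
\qquad
{\bf S}^{(i)}={\bf N}^{(i)}_{\Gamma\Gamma}-{\bf N}^{(i)}_{\Gamma I}({\bf N}^{(i)}_{II})^{-1}{\bf N}^{(i)}_{I\Gamma}.
\]
The index $\Gamma$ refers to the unknowns on both sides of the separating facets of $\Omega_i$. Each ${\bf N}^{(i)}$ is positive semidefinite. The block ${\bf N}^{(i)}_{II}$ is a principal submatrix of $\bf N$ and is therefore invertible.

The block ${\bf N}^{(i)}_{\Gamma\Gamma}$ can be singular, but its kernel is annihilated by ${\bf N}^{(i)}_{I\Gamma}$ and ${\bf S}^{(i)}$. We therefore pose the eigenproblem
\begin{equation}\label{eq:eig}
{\bf S}^{(i)}\xi=\nu\,{\bf N}^{(i)}_{\Gamma\Gamma}\xi
\end{equation}
on the range of ${\bf N}^{(i)}_{\Gamma\Gamma}$. Given a threshold $\eta\in(0,1]$, let the columns of ${\bf Q}^{(i)}$ be the ${\bf N}^{(i)}_{\Gamma\Gamma}$-orthonormal eigenvectors with $\nu<\eta$. The coarse extension ${\bf R}_0^T$ keeps a vector $x$ of interface values and assigns to the interior of $\Omega_i$ the values
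\[
-({\bf N}^{(i)}_{II})^{-1}{\bf N}^{(i)}_{I\Gamma}{\bf Q}^{(i)}({\bf Q}^{(i)})^T{\bf N}^{(i)}_{\Gamma\Gamma}\,x^{(i)},
\]
where $x^{(i)}$ is the local part of $x$. With ${\bf R}_i$ the restriction to the interior unknowns of $\Omega_i$, the preconditioner is
\begin{equation}\label{eq:prec}
{\bf M}^{-1}=\sum_{i=0}^N{\bf R}_i^T({\bf R}_i{\bf N}{\bf R}_i^T)^{-1}{\bf R}_i .
\end{equation}
By \emph{weighted GMRES} we mean GMRES for ${\bf M}^{-1}{\bf A}\vec u={\bf M}^{-1}\vec f$ in the $\bf M$ inner product. It minimizes $\|\vec f-{\bf A}\vec x\|_{{\bf M}^{-1}}$ over the affine Krylov space.

\section{Theoretical results}\label{sec:theory}
The error estimates and the solver bound both rest on the following theorem.

\begin{theorem}[Uniform stability]\label{thm:main}
There is a constant $c_d\in(0,1]$, depending only on $d$, such that for all $k\ge2$, all $\sigma\ge0$, and all $v\in V_h$,
\begin{equation}\label{eq:main}
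\beta\,\tn v\le\mathcal R(v):=\sup_{0\ne w\in V_h}\frac{a(v,w)}{\tn w}\le3\,\tn v,
\qquad
\beta=c_d\min\Big\{1,\ \sigma+\frac1{\vartheta^2\Lambda}\Big\}.
\end{equation}
\end{theorem}

We first prove the upper bound. We then construct the test functions that give the lower bound.

\subsection{Boundedness}
The next identity comes from the calculation behind the trace inequality of Warburton and Hesthaven \cite{WH}, with every mode retained.

\begin{lemma}\label{lem:lift}
For a facet $e$ of $E$ and $g\in L^2(e)$,
\[
\max_{0\neq q\in\Pp_{k-1}(E)}\frac{\big(\int_eqg\big)^2}{\|q\|_E^2}=\frac{|e|}{d|E|}\,\langle g\rangle_e^2 .
\]
\end{lemma}
\begin{proof}
Let $z$ be the vertex opposite $e$, and write $x=z+\rho(y-z)$ with $y\in e$ and $0\le\rho\le1$. Then $dx=H\rho^{d-1}d\rho\,dy$, where $H=d|E|/|e|$. Choose an orthonormal basis $\{\phi_\alpha\}$ of $\Pp_{k-1}(e)$ with $\phi_\alpha$ in the range of $\pi_{l_\alpha}$. The polynomials homogeneous of degree $m$ about $z$ are the functions $\rho^mP(y)$ with $P\in\Pp_m(e)$. So $\Pp_{k-1}(E)$ consists of the functions
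\[
q=\sum_\alpha\rho^{l_\alpha}s_\alpha(\rho)\phi_\alpha(y),\qquad\deg s_\alpha\le k-1-l_\alpha .
\]
For these,
\[
\|q\|_E^2=H\sum_\alpha\int_0^1\rho^{2l_\alpha+d-1}s_\alpha^2\,d\rho,\qquad
\int_eqg=\sum_\alpha s_\alpha(1)\int_e\phi_\alpha g .
\]
The orthonormal Jacobi polynomial of degree $i$ for the weight $\rho^{2l+d-1}$ on $(0,1)$ has squared value $2i+2l+d$ at $\rho=1$. Hence evaluation at $1$, on polynomials of degree at most $k-1-l$, has squared norm
\[
\sum_{i=0}^{k-1-l}(2i+2l+d)=(k-l)(k+l+d-1)=\mu_k-\mu_l .
\]
The squared norm of a functional on an orthogonal sum is the sum of the squared norms of its parts, which proves the identity.
\end{proof}

Let $\bt$ be a vector field that is piecewise in $\Pp_{k-1}^d$, and let $g_e\in L^2(e)$. Apply Lemma~\ref{lem:lift} to $q=\bt|_E\cdot\n_e$, for which $\|q\|_E^2\le\delta_{E,e}\|\K^{-1/2}\bt\|_E^2$. The Cauchy--Schwarz inequality and \eqref{eq:weights} give
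\begin{equation}\label{eq:fluxbound}
\Big|\sum_{e\in\mathcal E_h}\int_e\{\bt\cdot\n_e\}g_e\Big|
\le\gamma\,\|\K^{-1/2}\bt\|_\Omega\Big(\sum_{e\in\mathcal E_h}\varkappa_e\langle g_e\rangle_e^2\Big)^{1/2},
\qquad\gamma^2=\frac{d+1}d\le\frac32 .
\end{equation}
In particular, $|b(v,w)|\le\gamma|v|_\K J_\star(w)^{1/2}$. It follows that $|a(v,w)|\le(1+\gamma)\tn v\,\tn w$, which proves the upper bound in \eqref{eq:main}.

\subsection{Polynomial fluxes and bubbles}
In this subsection we work on $\hE$ and write $\|\cdot\|=\|\cdot\|_\hE$. The vertices are $z_0,\dots,z_d$, the barycentric coordinates are $\lambda_0,\dots,\lambda_d$, and $F_i$ is the facet on which $\lambda_i=0$.

Fix a closed ball $Y$ in the interior of $\hE$. For each $i$, fix a smooth function $\varphi_i$ supported in $Y$ such that
\begin{equation}\label{eq:moments}
\int\varphi_i(y)P(y)\,dy=P(z_i)\qquad\text{for all }P\in\Pp_{2d-1}.
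\end{equation}
A nonnegative bump function times a suitable polynomial has this property, by the Riesz representation theorem. For $y\in Y$ let
\[
\Phi_{i,y}(x)=x+\lambda_i(x)(y-z_i).
\]
This affine map sends $z_i$ to $y$ and fixes the other vertices, so it maps $\hE$ into itself. Its determinant is $\lambda_i(y)\ge c$, and
\begin{equation}\label{eq:increase}
\lambda_j(\Phi_{i,y}(x))=\lambda_j(x)+\lambda_j(y)\lambda_i(x)\qquad(j\ne i).
\end{equation}
Let $\mon=\prod_{j\ne i}\lambda_j^{m_j}$ with integers $0\le m_j\le2d$. For a polynomial $q$ divisible by $\mon$, define
\[
\Av_i^\mon q(x)=\mon(x)\int\varphi_i(y)\,\frac q\mon\big(\Phi_{i,y}(x)\big)\,dy .
\]
We write $\Av_i$ when $\mon=1$.

\begin{lemma}\label{lem:avg}
Let $q\in\Pp_n$ be divisible by $\mon$. Then $\Av_i^\mon q$ belongs to $\Pp_n$ and is divisible by $\mon$, and $q-\Av_i^\mon q$ is divisible by $\lambda_i^{2d}$. Moreover, with $C$ independent of $n$,
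\begin{equation}\label{eq:avg}
\|\Av_i^\mon q\|+\|\nabla(\lambda_i\Av_i^\mon q)\|\le C\|q\|,
\qquad
|\Av_i^\mon q(x)|\le C\lambda_i(x)^{-d/2}\|q\|\quad(x\in\hE\setminus F_i).
\end{equation}
\end{lemma}
\begin{proof}
Composition with an affine map does not raise the degree, which gives the first assertion. For $r=q/\mon$, Taylor's formula is the finite sum
\[
r(\Phi_{i,y}(x))=\sum_{l\ge0}\frac{\lambda_i(x)^l}{l!}\big((y-z_i)\cdot\nabla\big)^lr(x).
\]
By \eqref{eq:moments}, integration against $\varphi_i$ keeps the term $l=0$ and removes the terms $1\le l\le2d-1$. This gives the divisibility by $\lambda_i^{2d}$.

For $x$ in the interior of $\hE$, \eqref{eq:increase} allows us to write
\[
\Av_i^\mon q(x)=\int\varphi_i(y)\,\chi(x,y)\,q(\Phi_{i,y}(x))\,dy,\qquad
\chi=\prod_{j\ne i}\Big(\frac{\lambda_j(x)}{\lambda_j(x)+\lambda_j(y)\lambda_i(x)}\Big)^{m_j}.
\]
For $y\in Y$, each denominator is at least $c(\lambda_j(x)+\lambda_i(x))$. Therefore
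\[
|\chi|+|\nabla_y\chi|+\lambda_i(x)|\nabla_x\chi|\le C .
\]
The chain rule gives
\[
\lambda_i(x)\,\nabla_x\big[q(\Phi_{i,y}(x))\big]=\big(I+\nabla\lambda_i\,(y-z_i)^T\big)\nabla_y\big[q(\Phi_{i,y}(x))\big].
\]
Differentiating under the integral sign and integrating by parts in $y$, we obtain
\[
|\Av_i^\mon q(x)|+\lambda_i(x)|\nabla\Av_i^\mon q(x)|\le C\int_Y|q(\Phi_{i,y}(x))|\,dy .
\]
By continuity this holds on all of $\hE$. Since $\|q\circ\Phi_{i,y}\|\le\lambda_i(y)^{-1/2}\|q\|$, Minkowski's inequality gives the first estimate in \eqref{eq:avg}. The second follows from the Cauchy--Schwarz inequality, because $y\mapsto\Phi_{i,y}(x)$ has determinant $\lambda_i(x)^d$.
\end{proof}

\begin{lemma}\label{lem:flux}
Let $\psi=\lambda_1\cdots\lambda_d$ and $n\ge2d$. For every $q\in\Pp_n$ there is $q^\ast\in\Pp_n$, divisible by $\psi^2$, such that
\begin{equation}\label{eq:flux}
\|\nabla(\lambda_0q^\ast)\|\le C\|q\|,\qquad
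\Big|\int_{F_0}(q-q^\ast)\,G\Big|\le C\|q\|\,\|\nabla G\|\quad\text{for all }G\in H^1(\hE).
\end{equation}
The constant depends only on $d$.
\end{lemma}
\begin{proof}
Call a polynomial $r$ \emph{negligible} if $|\int_{F_0}rG|\le C\|q\|\,\|\nabla G\|$ for all $G\in H^1(\hE)$. We subtract negligible polynomials from $q$ until the result is divisible by $\psi^2$. The number of subtractions will depend only on $d$.

\emph{Step 1: splitting.} By telescoping,
\[
q=q_0+\sum_{j=1}^dq_j,\qquad q_0=\Av_1\cdots\Av_dq,\qquad q_j=(I-\Av_j)\Av_{j+1}\cdots\Av_dq .
\]
By Lemma~\ref{lem:avg}, all terms lie in $\Pp_n$ and have norm at most $C\|q\|$, and $q_j$ is divisible by $\lambda_j^{2d}$ for $j\ge1$.

\emph{Step 2: the term $q_0$.} Let $x\in F_0$, and choose $i\ge1$ with $\lambda_i(x)\ge1/d$. The value $q_0(x)$ is an integral, against a bounded kernel, of values of $\Av_i(\Av_{i+1}\cdots\Av_dq)$ at the points
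\[
x'=\Phi_{i-1,y_{i-1}}\circ\cdots\circ\Phi_{1,y_1}(x),
\]
where $x'=x$ if $i=1$. By \eqref{eq:increase}, $\lambda_i(x')\ge\lambda_i(x)\ge1/d$. Hence \eqref{eq:avg} shows that $|q_0|\le C\|q\|$ on $F_0$. Set
\[
\widetilde q_0=\psi^2\int_{F_0}q_0\Big/\int_{F_0}\psi^2 .
\]
Then $\widetilde q_0\in\Pp_n$ because $n\ge2d$, and $\|\widetilde q_0\|\le C\|q\|$. On $F_0$ the difference $q_0-\widetilde q_0$ has zero mean and is bounded by $C\|q\|$. It is negligible by the trace and Poincar\'e inequalities.

\emph{Step 3: tangential derivatives are negligible.} For $0\le i\le d-1$ let $\partial_i=(z_i-z_d)\cdot\nabla$. Thus $\partial_i\lambda_i=1$ and $\partial_i\lambda_d=-1$, while $\partial_i$ annihilates the other barycentric coordinates. Let $1\le i\le d-1$, and let $W$ be a polynomial that vanishes on $F_i$ and $F_d$. The field
\[
\bm\zeta=(\partial_iW)(z_0-z_d)-(\partial_0W)(z_i-z_d)
\]
is divergence free. It satisfies
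\[
\bm\zeta\cdot\nabla\lambda_0=\partial_iW,\qquad
\bm\zeta\cdot\nabla\lambda_i=-(z_0-z_d)\cdot\nabla W,\qquad
\bm\zeta\cdot\nabla\lambda_d=(z_0-z_i)\cdot\nabla W,
\]
and $\bm\zeta\cdot\nabla\lambda_j=0$ for all other $j$. The second expression is a tangential derivative on $F_i$, and the third is a tangential derivative on $F_d$. So the normal component of $\bm\zeta$ vanishes on every facet except $F_0$, where the outward normal is $-\nabla\lambda_0$. The divergence theorem yields
\begin{equation}\label{eq:tangential}
\Big|\int_{F_0}(\partial_iW)\,G\Big|=\Big|\int_\hE\bm\zeta\cdot\nabla G\Big|\le C\|\nabla W\|\,\|\nabla G\| .
\end{equation}

\emph{Step 4: the terms $q_j$ with $j\ge1$.} We use only that $q_j\in\Pp_n$ is divisible by $\lambda_j^{2d}$ and that $\|q_j\|\le C\|q\|$. After relabeling $z_1,\dots,z_d$, we may take $j=d$.

Suppose that $r\in\Pp_n$ satisfies $\|r\|\le C\|q\|$ and is divisible by $\mon\lambda_i^l$, where
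\[
1\le i\le d-1,\qquad l\in\{0,1\},\qquad \mon=(\lambda_1\cdots\lambda_{i-1})^2\lambda_d^m,\qquad3\le m\le2d .
\]
Define
\[
W=\lambda_i\Av_i^\mon r,\qquad r'=r-\frac{\partial_iW}{l+1}.
\]
By Lemma~\ref{lem:avg}, $W\in\Pp_{n+1}$ is divisible by $\lambda_i\mon$ and $\|\nabla W\|\le C\|q\|$. Hence $r'\in\Pp_n$ and $\|r'\|\le C\|q\|$, and $r-r'$ is negligible by \eqref{eq:tangential}.

Since $\partial_i$ annihilates $\lambda_1,\dots,\lambda_{i-1}$, the polynomial $r'$ is divisible by $\mon/\lambda_d$. It is also divisible by $\lambda_i^{l+1}$. To see this, write $r=\lambda_i^l\widetilde r$. The difference $W-\lambda_ir$ is divisible by $\lambda_i^{2d+1}$, so modulo $\lambda_i^{l+1}$ we have
\[
\partial_iW\equiv\partial_i(\lambda_i^{l+1}\widetilde r)\equiv(l+1)\,r .
\]
Thus the passage from $r$ to $r'$ gains one factor $\lambda_i$ and gives up one factor $\lambda_d$.

Start from $r=q_d$ and $m=2d$, and perform this operation for
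\[
(i,l)=(1,0),(1,1),(2,0),\dots,(d-1,1).
\]
After these $2d-2$ operations we reach a polynomial $\widetilde q_d\in\Pp_n$ divisible by $\psi^2$. It satisfies $\|\widetilde q_d\|\le C\|q\|$, and $q_d-\widetilde q_d$ is negligible.

\emph{Step 5: conclusion.} The sum $\widetilde q=\sum_{j=0}^d\widetilde q_j$ is divisible by $\psi^2$, has norm at most $C\|q\|$, and differs from $q$ by a negligible polynomial. Put $q^\ast=\Av_0^{\psi^2}\widetilde q$. By Lemma~\ref{lem:avg}, $q^\ast\in\Pp_n$ is divisible by $\psi^2$, agrees with $\widetilde q$ on $F_0$, and satisfies $\|\nabla(\lambda_0q^\ast)\|\le C\|q\|$.
\end{proof}

\subsection{The inf-sup condition}
\begin{lemma}\label{lem:jump}
For $k\ge2$, $0\le\sigma\le1$, and $v\in V_h$,
\[
J_\star(v)\le C\vartheta^2\Lambda\big(a(v,v)+\mathcal R(v)^2\big).
\]
\end{lemma}
\begin{proof}
Write $g_e=[v]$ on $e$.

\emph{Case 1: $k\ge2d+1$.} A \emph{bubble} on $E$ is a function in $\Pp_k(E)\cap H^1_0(E)$, extended by zero. Let $\mathcal R_E$ be the maximum of $a(v,w)/|w|_\K$ over nonzero bubbles $w$ on $E$. Bubbles have no jumps, and bubbles on different elements are orthogonal. Therefore
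\begin{equation}\label{eq:RE}
\sum_{E\in\mathcal T_h}\mathcal R_E^2\le\mathcal R(v)^2 .
\end{equation}

Fix $e\in\mathcal E_h$ with owner $E$. By Lemma~\ref{lem:lift} there is $q\in\Pp_{k-1}(E)$ with
\begin{equation}\label{eq:extremal}
\|q\|_E^2=|E|,\qquad\int_eqg_e=(|e|/d)^{1/2}\langle g_e\rangle_e .
\end{equation}
Map $\hE$ onto the elements adjacent to $e$ by affine bijections that agree on $F_0$ and send it to $e$. The pullback of $g_e$ is then the trace on $F_0$ of the difference $G$ of the two pullbacks of $v$. On a Dirichlet facet, $G$ is the single pullback. Apply Lemma~\ref{lem:flux} with $n=k-1$, and transfer $q^\ast$ and $w=\lambda_0q^\ast$ to $E$. By \eqref{eq:flux} and \eqref{eq:metric},
\begin{equation}\label{eq:transfer}
|w|_\K^2\le C\Lambda t_e|e|,\qquad
\Big|\int_e(q-q^\ast)g_e\Big|\le C|e|\sum_{E'\supset e}D_{E'}(v).
\end{equation}

The function $w$ is a bubble on $E$. Its gradient equals $q^\ast\nabla\lambda_0$ on $e$, and it vanishes on the other facets because $\psi^2$ divides $w$. Hence \eqref{eq:form} and \eqref{eq:bary} give
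\[
a(v,w)=(\K\nabla v,\nabla w)_E-\frac{\omega_et_e}d\int_eq^\ast g_e .
\]
Since $\omega_e\ge1/2$, we conclude that
\[
\Big|\int_eq^\ast g_e\Big|\le C(\Lambda|e|/t_e)^{1/2}\big(|v|_{\K,E}+\mathcal R_E\big).
\]
Combining this with \eqref{eq:extremal} and \eqref{eq:transfer}, and then using \eqref{eq:weights} and \eqref{eq:Dbound}, we find
\begin{align*}
\varkappa_e\langle g_e\rangle_e^2
&\le C\varkappa_e|e|\sum_{E'\supset e}D_{E'}(v)^2+C\Lambda\frac{\varkappa_e}{t_e}\big(|v|_{\K,E}^2+\mathcal R_E^2\big)\\
&\le C\vartheta\Lambda\Big(\sum_{E'\supset e}|v|_{\K,E'}^2+\mathcal R_E^2\Big).
\end{align*}
Summing over $e$ and using \eqref{eq:RE} proves the claim in this case.

\emph{Case 2: $2\le k\le2d$.} Here $\mu_k\le C$. As in \cite{LN,RWG}, we use quadratic functions with prescribed mean fluxes. Let $\bar g_e$ be the mean of $g_e$, and set
\[
X^2=\sum_{e\in\mathcal E_h}\varkappa_e|e|\,\bar g_e^2,\qquad
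Z^2=\sum_{e\in\mathcal E_h}\varkappa_e\|g_e-\bar g_e\|_e^2 .
\]
Then $J_\star(v)\le C(X^2+Z^2)$. The trace and Poincar\'e inequalities on $\hE$, followed by \eqref{eq:Dbound}, give $Z^2\le C\vartheta\Lambda|v|_\K^2$. It remains to bound $X$.

Let $\lambda$ be the barycentric coordinate of $E_e$ that vanishes on $e$. Define $w_e=\lambda-\frac d2\lambda^2$ on $E_e$ and $w_e=0$ elsewhere. The gradient $\nabla w_e=(1-d\lambda)\nabla\lambda$ equals $\nabla\lambda$ on $e$. It has zero mean on every other facet of $E_e$, because $\lambda$ has mean $1/d$ there. From \eqref{eq:weights}--\eqref{eq:metric},
\[
|w_e|_\K^2\le Ct_e|e|,\qquad J(w_e)\le C\vartheta\Lambda\,t_e|e| .
\]
Take
\[
w=-\sum_{e\in\mathcal E_h}\frac{d\,\varkappa_e\bar g_e}{\omega_et_e}\,w_e .
\]
At most $2(d+1)$ terms contribute on any element or facet, and $\varkappa_e/t_e\le2\vartheta$. Thus
\[
|w|_\K^2\le C\vartheta X^2,\qquad J(w)+\tn w^2\le C\vartheta^2\Lambda X^2 .
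\]
By \eqref{eq:bary} and the zero means just noted, $\sum_e\int_e\{\K\nabla w\cdot\n_e\}\bar g_e=X^2$. Applying \eqref{eq:fluxbound} to $g_e-\bar g_e$, we obtain
\begin{align*}
X^2&\le b(w,v)+C|w|_\K Z\\
&=a(v,w)-(\K\nabla v,\nabla w)_\Omega+b(v,w)-\sigma J(v,w)+C|w|_\K Z\\
&\le C\big(\mathcal R(v)+a(v,v)^{1/2}\big)\tn w+C|w|_\K Z\\
&\le C\vartheta\Lambda^{1/2}\big(\mathcal R(v)+a(v,v)^{1/2}\big)X .
\end{align*}
This is the required bound on $X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $a(v,v)\le\mathcal R(v)\tn v$, and we already know that $\mathcal R(v)\le3\tn v$. For $\sigma\le1$, Lemma~\ref{lem:jump} therefore gives
\[
\tn v^2=a(v,v)+J_\star(v)\le C\vartheta^2\Lambda\,\mathcal R(v)\,\tn v .
\]
For $\sigma>0$, the inequality $J_\star\le J$ gives
\[
\tn v^2\le(1+\sigma^{-1})\,a(v,v)\le(1+\sigma^{-1})\,\mathcal R(v)\,\tn v .
\]
So for $v\neq0$ the ratio $\mathcal R(v)/\tn v$ is at least $1/2$ if $\sigma\ge1$, and at least $\max\{\sigma/2,\,c/(\vartheta^2\Lambda)\}$ if $\sigma\le1$.
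\end{proof}

\begin{remark}
For $k\ge2d+1$, the only test functions used are $v$ and bubbles. For these degrees, Theorem~\ref{thm:main} therefore holds on every subspace of $V_h$ that contains the bubbles. The subspace of continuous functions gives the penalty-free Nitsche method analyzed by Burman \cite{Burman}.
\end{remark}

\subsection{Error estimates}
In this subsection $d\in\{2,3\}$. We use two known approximation results.
\begin{enumerate}
\item[(A)] Let $n\ge0$ and $1\le t\le n+1$ be integers. For $v\in H^t(\hE)$ there is $P\in\Pp_n$ with
\[
\|v-P\|_\hE+(n+1)^{-1/2}\|v-P\|_{\partial\hE}\le C_t(n+1)^{-t}|v|_{H^t(\hE)} .
\]
This is the standard simultaneous $L^2$ and $H^1$ estimate, as in \cite{BS}, combined with the multiplicative trace inequality.
\item[(B)] Let the mesh be shape regular, and let $2\le s\le k+1$ be an integer. If $u\in H^1_D$ is piecewise $H^s$, there is $v\in V_h\cap H^1_D$ such that $|u-v|_{H^1(E)}\le C'(h_E/k)^{s-1}|u|_{H^s(E)}$ for every $E$. Here $C'$ depends only on $s$ and the shape regularity. This is the element-by-element construction of \cite[Appendix~B]{MeS}.
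\end{enumerate}

Let $\Pi$ be the $L^2$ projection onto piecewise polynomials of degree at most $k-2$. Let $\Sigma_h$ be the set of fields $\bt\in H(\operatorname{div};\Omega)$ that are piecewise in $\Pp_{k-1}^d$ and satisfy $-\nabla\cdot\bt=\Pi f$ in $\Omega$ and $\bt\cdot\n=0$ on $\partial\Omega_N$. Define
\[
\operatorname{osc}(f)^2=\sum_{E\in\mathcal T_h}(h_E/k)^2\,\|\K_E^{-1}\|_2\,\|f-\Pi f\|_E^2 .
\]

\begin{theorem}[Error estimates]\label{thm:error}
Let $d\in\{2,3\}$, $k\ge2$, and $\sigma\ge0$, and let $u$ solve \eqref{eq:model}. Then
\begin{equation}\label{eq:compare}
\tn{u-u_h}\le\frac C\beta\Big(\inf_{v\in V_h\cap H^1_D}|u-v|_\K+\inf_{\bt\in\Sigma_h}\|\K^{-1/2}(\K\nabla u-\bt)\|_\Omega+\operatorname{osc}(f)\Big).
\end{equation}
If the mesh is shape regular and $u$ is piecewise $H^s$ for an integer $2\le s\le k+1$, then
\begin{equation}\label{eq:rate}
\tn{u-u_h}\le C'\Big(\sum_{E\in\mathcal T_h}\|\K_E\|_2\,(h_E/k)^{2s-2}\,|u|_{H^s(E)}^2\Big)^{1/2},
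\end{equation}
where $C'$ depends only on $s$, $\Lambda$, and the shape regularity.
\end{theorem}

The two infima in \eqref{eq:compare} are the errors of the conforming method of degree $k$ and of the Brezzi--Douglas--Marini mixed method of degree $k-1$. As in the analysis of Gudi \cite{Gudi}, this first estimate needs no regularity beyond $H^1$.

\begin{proof}
For a piecewise $H^1$ field $\bt$ and $w\in V_h$, put
\[
\mathcal G(\bt,w)=(\bt,\nabla w)_\Omega-\sum_{e\in\mathcal E_h}\int_e\{\bt\cdot\n_e\}[w].
\]
By \eqref{eq:fluxbound},
\begin{equation}\label{eq:G}
|\mathcal G(\bt,w)|\le2\|\K^{-1/2}\bt\|_\Omega\,\tn w\qquad\text{if $\bt$ is piecewise in $\Pp_{k-1}^d$.}
\end{equation}
For $v\in V_h\cap H^1_D$ we have $a(v,w)=\mathcal G(\K\nabla v,w)$. For $\bt\in\Sigma_h$, integration by parts gives $\mathcal G(\bt,w)=(\Pi f,w)_\Omega$. Hence
\[
a(u_h-v,w)=\mathcal G(\bt-\K\nabla v,w)+(f-\Pi f,w-\Pi w)_\Omega .
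\]
By (A) with $n=k-2$ and $t=1$, and since $\|B_E\|_2\le Ch_E$, the last term is at most $C\operatorname{osc}(f)|w|_\K$. Theorem~\ref{thm:main}, \eqref{eq:G}, and the triangle inequality prove \eqref{eq:compare}.

For \eqref{eq:rate} we first bound the whole jump of $w\in V_h$. The modes $l<k$ carry the weight $\mu_k-\mu_l\ge k$ in $J_\star$. The projection $\pi_k$ annihilates $\Pp_{k-1}(e)$, so (A) with $n=k-1$ and $t=1$ gives
\[
k\|\pi_k[w]\|_e^2\le C|e|\sum_{E\supset e}D_E(w)^2 .
\]
By \eqref{eq:Dbound},
\begin{equation}\label{eq:fulljump}
k\sum_{e\in\mathcal E_h}\varkappa_e\|[w]\|_e^2\le C\vartheta\Lambda\,\tn w^2 .
\end{equation}

Denote the square root in \eqref{eq:rate} by $\Theta$. Take $v$ from (B), so that $|u-v|_\K\le C'\Theta$. Apply (A) to the components of $\nabla u$, with $n=k-1$ and $t=s-1$, and multiply the approximants by $\K$. This gives a field $\bt$, piecewise in $\Pp_{k-1}^d$, such that $\bm r=\K\nabla u-\bt$ satisfies
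\[
\sum_{E\in\mathcal T_h}\Big(\|\K^{-1/2}\bm r\|_E^2+\frac{h_E}k\|\K_E^{-1/2}\bm r\|_{\partial E}^2\Big)\le C'\Theta^2 .
\]
The exact flux is piecewise $H^1$, so $\mathcal G(\K\nabla u,w)=(f,w)_\Omega$. Therefore
\[
a(u_h-v,w)=\mathcal G(\bt-\K\nabla v,w)+\mathcal G(\bm r,w).
\]
The first term is at most $C'\Theta\tn w$ by \eqref{eq:G}. So is the volume part of the second term, by the Cauchy--Schwarz inequality. For its facet part we use $\delta_{E,e}\le h_Et_{E,e}$ and \eqref{eq:weights}:
\[
\Big|\sum_{e}\int_e\{\bm r\cdot\n_e\}[w]\Big|
\le\Big(\sum_E\frac{h_E}k\|\K_E^{-1/2}\bm r\|_{\partial E}^2\Big)^{1/2}\Big(k\sum_e\varkappa_e\|[w]\|_e^2\Big)^{1/2}.
\]
By \eqref{eq:fulljump} this is also at most $C'\Theta\tn w$. Theorem~\ref{thm:main} now gives $\tn{u_h-v}\le C'\Theta$, and \eqref{eq:rate} follows.
\end{proof}

\subsection{Convergence of the preconditioned iteration}
At $\sigma=0$ the numerical range of the preconditioned matrix contains the origin, so the usual field-of-values bound for GMRES gives nothing. A bound on the inverse can compensate for this, as in the work of Crouzeix and Greenbaum \cite{CG}. An elementary argument is enough here.

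\begin{theorem}[Iteration bound]\label{thm:gmres}
Let $k\ge2$ and $\sigma\ge0$. Let $\bf M$ be symmetric positive definite with $c_1{\bf M}\le{\bf N}\le c_2{\bf M}$, where $c_1>0$, and put $\kappa=3c_2/(\beta c_1)$ and $m=\lceil44\kappa\rceil$. In exact arithmetic, $jm$ steps of weighted GMRES reduce the ${\bf M}^{-1}$ norm of the residual to at most $2^{-j}$ times its initial value. For the preconditioner \eqref{eq:prec}, on any partition, one may take $c_1=(2+3/\eta)^{-1}$ and $c_2=2$, so that $\kappa\le30/(\beta\eta)$.
\end{theorem}
\begin{proof}
Let ${\bf T}={\bf M}^{-1}{\bf A}$, and use the $\bf M$ inner product. Theorem~\ref{thm:main} gives $\|{\bf T}\|\le3c_2$ and $\|{\bf T}^{-1}\|\le(\beta c_1)^{-1}$. Since $a(v,v)\ge0$, we have $\|e^{-t{\bf T}}\|\le1$ for $t\ge0$. Put
\[
\phi(z)=\frac{1-e^{-z}}z=\sum_{l\ge0}\frac{(-z)^l}{(l+1)!},\qquad t=\frac8{\beta c_1}.
\]
Then $\|\phi(t{\bf T})\|\le2\|{\bf T}^{-1}\|/t\le1/4$ and $\|t{\bf T}\|\le8\kappa$. For $l>m$, the inequality $l!\ge(l/e)^l$ gives $(8\kappa)^l/l!\le2^{-l}$. So the Taylor polynomial $p$ of degree $m$ of $z\mapsto\phi(tz)$ satisfies
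\[
p(0)=1,\qquad\|p({\bf T})\|\le\tfrac14+2^{-m}\le\tfrac12 .
\]
The minimization property of GMRES, applied to $p^j$, proves the first assertion.

The bounds for \eqref{eq:prec} follow from the argument of \cite{FLS,YDS}, which we repeat for $\bf N$. The interior spaces are mutually $\bf N$-orthogonal. Thus ${\bf M}^{-1}{\bf N}$ is a sum of two $\bf N$-orthogonal projections, and $c_2=2$ is admissible.

Let $v\in V_h$ have interface values $x$, and let $v_0$ be their coarse extension. Let $\alpha_l$ be the coefficients of $x^{(i)}$ in an ${\bf N}^{(i)}_{\Gamma\Gamma}$-orthonormal eigenbasis of \eqref{eq:eig}, modulo the kernel. On $\Omega_i$, the function $v_0$ extends the retained modes harmonically and the other modes by zero. The cross term between these two parts is their ${\bf S}^{(i)}$ product, which vanishes. So the local energy of $v_0$ is
\[
\sum_{\nu_l<\eta}\nu_l\alpha_l^2+\sum_{\nu_l\ge\eta}\alpha_l^2\le\eta^{-1}(x^{(i)})^T{\bf S}^{(i)}x^{(i)} .
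\]
The Schur complement gives the least local energy with these interface values, so $\tn{v_0}^2\le\eta^{-1}\tn v^2$. Split $v-v_0$ into its interior parts $v_1,\dots,v_N$. Then
\[
\sum_{i=0}^N\tn{v_i}^2=\tn{v_0}^2+\tn{v-v_0}^2\le(2+3/\eta)\,\tn v^2 .
\]
A stable decomposition with this constant implies $\lambda_{\min}({\bf M}^{-1}{\bf N})\ge(2+3/\eta)^{-1}$; see \cite[Chapter~2]{TW}.
\end{proof}

\section{Examples}\label{sec:examples}
Three examples mark the limits of Theorem~\ref{thm:main}. In each of them the mesh is the single triangle $E$ with vertices $(0,0)$, $(1,0)$, $(0,1)$, the whole boundary is Dirichlet, and $\vartheta=1$.

\subsection{Effect of anisotropy}
\begin{proposition}
Let $k\ge2$, $\sigma\ge0$, and $\K=\operatorname{diag}(1,\varepsilon)$ with $0<\varepsilon\le1$. The inf-sup constant of $a$ in the norm \eqref{eq:norm} is at most $C_k\min\{1,\sigma+\Lambda^{-1}\}$, where $C_k$ depends only on $k$.
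\end{proposition}
\begin{proof}
Here $\Lambda$ is comparable to $1/\varepsilon$. Write $a=a_x+\varepsilon a_y+\sigma J$, where $a_x$ and $a_y$ are the penalty-free forms for $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. For a function $U=U(y)$,
\[
a_x(U,w)=\int_0^1\big(\partial_xw(1-y,y)-\partial_xw(0,y)\big)\,U(y)\,dy .
\]
The expression in parentheses has degree at most $k-1$ and vanishes at $y=1$. Choose a nonzero $U_0\in\Pp_{k-1}(0,1)$ orthogonal to all such polynomials. Let $L=L(y)$ be the Legendre polynomial of degree $k$ on $(0,1)$. For $v\in\operatorname{span}\{U_0,L\}$ we have $a_x(v,\cdot)=0$, and so
\[
|a(v,w)|\le C_k(\varepsilon+\sigma)\|v\|_E\|w\|_E .
\]
On the edge $e=\{x=0\}$ we have $\varkappa_e=2$, and therefore $a(L,L)\ge c_k(\varepsilon+\sigma)$. Thus there is $\alpha$ with $|\alpha|\le C_k$ such that $v=U_0+\alpha L$ satisfies $a(v,L)=0$.

Next, $\tn w^2\ge\|\partial_xw\|_E^2+2\langle w\rangle_e^2$. The right side is independent of $\varepsilon$ and $\sigma$, and its kernel in $V_h$ is spanned by $L$. Hence $\tn w\ge c_k\min_{t\in\mathbb R}\|w-tL\|_E$. In particular, $\tn v\ge c_k$. For the minimizing $t$,
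\[
|a(v,w)|=|a(v,w-tL)|\le C_k(\varepsilon+\sigma)\tn w .
\]
The inf-sup constant is also at most $3$, which completes the proof.
\end{proof}

\subsection{Effect of the discount}
Theorem~\ref{thm:main} fails in the customary DG norm $\|v\|_{DG}^2=|v|_\K^2+J(v)$. Let $\K=I$ and $\sigma=0$, and let $k$ be even. On each edge let $g$ be the Legendre polynomial of degree $k$ with value $1$ at both ends. Then $g$ is continuous on $\partial E$, the quantity $\|g\|_{\partial E}^2$ is comparable to $k^{-1}$, and $\|g\|_{H^1(\partial E)}\le Ck$.

The polynomial extension theorem \cite{BCMP} provides $v\in\Pp_k(E)$ with trace $g$ and $\|v\|_{H^1(E)}\le C\|g\|_{H^{1/2}(\partial E)}$. Since $J_\star(v)=0$, interpolation gives
\[
\tn v^2\le C\|g\|_{\partial E}\|g\|_{H^1(\partial E)}\le Ck^{1/2},
\qquad\text{whereas}\qquad J(v)\ge ck .
\]
Moreover, $|a(v,w)|\le3\tn v\,\|w\|_{DG}$ for all $w\in V_h$. The inf-sup constant in $\|\cdot\|_{DG}$ is therefore at most $Ck^{-1/4}$.

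\subsection{Linear elements}
For $k=1$ and $\sigma=0$, the divergence theorem gives $a(1,w)=\int_{\partial E}\K\nabla w\cdot\n=0$ for all $w\in V_h$. The matrix is singular, so the assumption $k\ge2$ cannot be removed.

\section{Conclusions}\label{sec:concl}
On conforming simplicial meshes with $k\ge2$, the consistency terms of NIPG control the discounted penalty on their own. When $\vartheta$ and $\Lambda$ are bounded, the scheme is consequently stable uniformly in the penalty, the degree, the mesh size, and the jumps of an elementwise constant coefficient. On shape-regular meshes in two and three dimensions with homogeneous boundary data, this gives the optimal $hp$ rate for the OBB method. Adding the discounted penalty to the symmetric part extends the preconditioner of \cite{FLS} to all $\sigma\ge0$, with a uniform bound for weighted GMRES under the same conditions on $k$, $\vartheta$, and $\Lambda$. For unbounded anisotropy, uniform stability in our norm requires, in the worst case, a penalty bounded away from zero.

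We have not bounded the number of eigenvectors retained for a given threshold $\eta$, and we have not treated hanging nodes, variable degrees, or inhomogeneous Dirichlet data.

\end{document}
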